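\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Selection of the number of groups in multi-resource minority game dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the multi-resource minority game, agents imitate winners with probability $p$, and the resources organize into groups of equal attendance. Simulations show two groups and occasionally three. Mean-field theory admits many such states and does not say which of them the game finally chooses. We study this question through the stationary distribution, in the limit of many agents, when those who do not imitate choose at random. On the fully connected network we prove that for $p<1/2$ the game selects two groups whose sizes differ by at most one. For $p$ sufficiently close to $1$, and with at least $(1-p)^{-3}$ resources, the selected number of groups instead lies between two constant multiples of $\ell/\ln\ell$, where $\ell=\ln[p/(1-p)]$. The number of groups therefore diverges, and pairs of groups are only metastable. The new groups are created by noise, through rare fluctuations that split a large group at small cost. We also find the exact exponential lifetime of every two-group state, and prove that the most even two-group state is selected on all regular networks of fixed degree when $p$ is small.
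\end{abstract}

\maketitle

\section{Introduction}

The El Farol problem \cite{Arthur} and the minority game (MG) \cite{CZ} describe agents who gain by avoiding the crowd. Many extensions to several resources have been studied \cite{Review}. In the model of Huang, Zhang, Dong, Huang and Lai \cite{Huang}, an agent copies a winning neighbor with probability $p$. Their simulations show that the resources split into two groups, which are overcrowded in alternate rounds. They conjectured that grouping is the hallmark of multi-resource MG dynamics. They also observed a state with three groups and called for further study of it. Dong \emph{et al.} \cite{Dong} analyzed that state, found that random disturbances make it transient, and derived approximate formulas for its lifetime.

These works identify states in which the game can stay for a long time. But with finitely many agents every grouping state is eventually left, including those with two groups. The long-run behavior is decided by the stationary distribution, which to our knowledge has not been determined for this model. One would expect it to favor few groups. Resources that are overcrowded together merge into one group, much like pulse-coupled oscillators that fire together \cite{MS}, and the noiseless dynamics never increases the number of groups.

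We show that this expectation is right for weak imitation and wrong for strong imitation. On the fully connected network with enough resources, the number of groups in the stationary state grows without bound as $p\to1$. Up to a constant factor, it is as large as the dynamics allows.

The notion of selection that we use is stochastic stability \cite{FW,KMR,Young}. We compare the cost of reaching a state with the time needed to leave it, an idea taken from Ellison \cite{Ellison}. Cluster states and their response to noise have also been studied for phase oscillators \cite{Golomb}. Three ingredients are specific to the present game: a linear recurrence that solves the mean-field dynamics of cyclic states, a proof that noise equalizes group sizes, and a construction that splits groups at small cost.

Section \ref{sec:model} defines the model and Sec.~\ref{sec:results} states the results. The theory for the fully connected network is developed in Sec.~\ref{sec:theory}. Regular networks, including the square lattice, are treated in Sec.~\ref{sec:lattice}, and Sec.~\ref{sec:end} concludes.

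\section{Multi-resource minority game model}\label{sec:model}

There are $N$ agents on a network and $k\ge2$ resources. Resource $s$, attended by $n_s$ agents, \emph{wins} if $n_s\le N/k$ and \emph{loses} otherwise. Its agents share its outcome. All agents update independently in each round. With probability $p\in(0,1)$ an agent copies a uniformly chosen winning neighbor, or picks a uniformly random resource if it has no such neighbor. With probability $1-p$ it picks a uniformly random resource. This is the model of Ref.~\cite{Huang} with mutation probability $m=1$, the value used in its simulations. We assume $m=1$ throughout.

On the fully connected network (FCN) we count each agent among its own neighbors. The other convention changes each transition probability by a bounded factor and affects nothing below. Put
\[
L=\frac1{1-p},\qquad \mu=\frac{N}{kL},\qquad x_s=\frac{n_s}{\mu}.
\]
We call $x_s$ the \emph{level} of $s$. The mean level is $L$, and the winning set is $S=\{s:x_s\le L\}$. The next attendance vector is multinomial, with expected levels $\bar x=F(x,S)$, where
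\begin{equation}\label{eq:F}
F_s(x,S)=1+\lambda x_s\mathbf 1_{s\in S},\qquad \lambda=\frac{(L-1)k}{\sum_{s\in S}x_s}.
\end{equation}
If no agent wins, then $\bar x_s=L$ for all $s$.

All transitions have positive probability, so $x$ has a unique stationary law $\pi_N$. A vector is \emph{selected} if it lies in the support of a weak limit point of $\pi_N$ as $N\to\infty$, with $k$ and $p$ fixed. The \emph{groups} of a vector are the classes of resources with equal level, and $G$ denotes their number.

\section{Main results}\label{sec:results}

Let $\ell=\ln[p/(1-p)]=\ln(L-1)$.

\begin{theorem}\label{th:main}
Consider the game on the FCN.

(a) For all $k$ and $p$, a selected state with $G\ge3$ satisfies $(G-2)^{G-2}\le p/(1-p)$.

(b) There is an absolute constant $p_0<1$ such that, if $p>p_0$ and $k\ge(1-p)^{-3}$, every selected state satisfies $G>\ell/(1200\ln\ell)$.

Hence, as $p\to1$ with $k\ge(1-p)^{-3}$, every selected state satisfies
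\[
\frac1{1200}\,\frac{\ell}{\ln\ell}<G\le[1+o(1)]\frac{\ell}{\ln\ell}.
\]
\end{theorem}

In particular, for every $n$ there are $k$ and $p_1<\dots<p_n$ along which the selected number of groups strictly increases.

A \emph{pair state of type} $j$, with $k/2\le j\le k-1$, has two groups of $j$ and $k-j$ resources, one of them at level $1$. The map $F$ exchanges the roles of the two groups. The \emph{lifetime} $\tau$ is the first round in which the winning set is not the complement of the previous one, or no agent wins. Let $D(u\|v)$ be the relative entropy of two Bernoulli laws, and for $1\le j\le k-1$ put
\[
\Gamma_j(\varphi)=-\ln\Big[1-\frac{(1-p)j}{k}\big(1-e^{-D(\varphi\|1/j)}\big)\Big],\qquad
R_j=\min_{1/k\le\varphi\le1/j}\Big[\Gamma_j(\varphi)+D\Big(\frac1k\Big\|\frac{1-p}{k}+p\varphi\Big)\Big].
\]

\begin{theorem}\label{th:pair}
Consider the game on the FCN.

(a) If the initial states converge to a pair state of type $j$, then $N^{-1}\ln\tau\to R_j$ in probability. The rates $R_j$ are positive and strictly decreasing in $j$.

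(b) If $p<1/2$, every selected state is a pair state of type $\lceil k/2\rceil$.
\end{theorem}

Pair states are thus exponentially long-lived for every $p$. In the range of Theorem \ref{th:main}(b) they nevertheless carry no stationary weight in the limit.

The rate $R_j$ tends to zero both as $p\to0$ and as $p\to1$. To leading exponential order, type $j$ survives an observation time $T$ when $NR_j>\ln T$. These parameter sets are nested, which agrees with the observation of Ref.~\cite{Huang} that the branches appear one at a time and vanish in the opposite order.

For sparse networks put
\[
M_j=\frac{k-j}{j}\Big[1-\Big(1-\frac jk\Big)^{\Delta}\Big],\qquad K_j=\frac{p^2M_j^2}{2(k-1)}.
\]

\begin{theorem}\label{th:lattice}
Fix $k$, a degree $\Delta\ge1$ and $\delta>0$. For every sufficiently small fixed $p$, the following hold on any sequence of $\Delta$-regular networks, with probability tending to one as $N\to\infty$.

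(a) Start from a uniformly random configuration conditioned on having $j$ winning resources, $k/2\le j\le k-1$. Then $|N^{-1}\ln\tau-K_j|\le\delta K_j$.

(b) In the stationary game the winning set has $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ elements and is followed by its complement.
\end{theorem}

\section{Theory}\label{sec:theory}

\subsection{Cost of a fluctuation}

Let $H(x|y)=x\ln(x/y)-x+y$ and $h(z)=H(z|1)$. By Stirling's formula, uniformly over states,
\begin{equation}\label{eq:types}
P(x\to x')=e^{-\mu J+O(\ln N)},\qquad J=\sum_sH(x'_s|\bar x_s).
\end{equation}
We call $J$ the \emph{cost} of the step. There are at most $(N+1)^k$ states. So, given the past, a fixed number of steps have total cost at least $J$ with probability at most $N^{O(1)}e^{-\mu J}$.

To allow for ties, we define a \emph{marked state} as a pair $(x,S)$ with the following properties: $x\ge0$ has mean $L$, the set $S$ is proper, $\sum_{s\in S}x_s>0$, and $x_s\le L$ on $S$ while $x_s\ge L$ off $S$. A \emph{path} is a finite sequence of marked states. Its cost is the sum of the costs of its steps. A \emph{free step} goes to $x'=F(x,S)$, marked by $\{s:x'_s\le L\}$, and costs nothing.

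\begin{lemma}\label{lem:basic}
(a) Take a path of cost $J$ from $(x,S)$ to $(x',S')$, and $\delta>0$. For large $N$, from every state with winning set $S$ in a small neighborhood of $x$, the game reaches $x'+o(1)$ in the same number of steps with probability at least $e^{-\mu(J+\delta)}$.

(b) Let a Markov chain have stationary law $\pi$, and let $1\le T_1\le T_2$ be integers. Suppose that from each state of a set $A$, with probability at least $\varpi$, the chain avoids $A$ at all times in $[T_1,T_2]$. Then $\pi(A)\le T_1/(\varpi T_2)$.
\end{lemma}

\begin{proof}
(a) In each later marked state, multiply the winning levels by $1-N^{-1/2}$, share the excess equally among the losers, and round. This gives a state of the game with the prescribed winning set. Now use Eq.~\eqref{eq:types} and the continuity of $F(\cdot,S)$.

(b) For $t=0,T_1,2T_1,\ldots\le T_2$, consider the event that the stationary chain is in $A$ at time $t$ and avoids $A$ during $[t+T_1,t+T_2]$. These events are disjoint, and each has probability at least $\pi(A)\varpi$.
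\end{proof}

Let $C_t$ be the set of resources that lose at time $t-1$, and let $a_t=|C_t|/k$. Define $Z_0=1$ and
\[
r_t=Z_{t+1}/Z_t=1/\lambda_t .
\]
Without noise, Eq.~\eqref{eq:F} shows that a member of $C_u$ that wins at times $u,\dots,v-1$ has
\begin{equation}\label{eq:level}
x_s(v)=(Z_u+\dots+Z_v)/Z_v .
\end{equation}

\subsection{Upper bound on the number of groups}\label{sec:upper}

Along a subsequence, the stationary sequences $(x(t),S_t)_{t\in\mathbb Z}$ converge in law, since they take values in a compact space. All resources win only if $n_1=N/k$ exactly, which has probability $O(N^{-1/2})$. By Eq.~\eqref{eq:types}, the limit is therefore a stationary sequence of marked states with $x(t+1)=F(x(t),S_t)$. In particular, every selected state has lowest level $1$.

The highest group lies above $L$ and loses. The map $F$ keeps the winning levels distinct and in order, and sends all losers to level $1$. Thus $G$ is nonincreasing, and by stationarity it is almost surely constant in time.

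Suppose that $G=q\ge3$, and put $d=q-1$. Then at every step exactly $d$ levels contain winners. At time $t+d$ the groups, from highest to lowest, are consequently a part of $C_t$ and the whole of $C_{t+1},\dots,C_{t+d}$. The level of $C_{t+1}$ is at most the mean $L$. By Eq.~\eqref{eq:level} this has two consequences:
\[
a_tZ_t\ge(a_{t+2}+\dots+a_{t+d})Z_{t+1},\qquad 1+\lambda_{t+1}\cdots\lambda_{t+d-1}\le L .
\]
The first, with the inequality of arithmetic and geometric means, gives
\[
\ln\lambda_t\ge\ln(q-2)+\frac1{q-2}\sum_{i=2}^{d}\ln a_{t+i}-\ln a_t .
\]
Average over a long time interval. Since $1/k\le a_t\le1$, the terms $\ln a$ cancel up to a vanishing boundary contribution. The second inequality then yields $(q-2)\ln(q-2)\le\ln(L-1)$. The vectors with at most a given number of groups form a closed set, so Theorem \ref{th:main}(a) follows.

\subsection{Lifetime and selection of pair states}

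We prove Theorem \ref{th:pair}. The two terms defining $R_j$ vanish only at opposite ends of the interval, so $R_j>0$. The function
\[
j\big(1-e^{-D(\varphi\|1/j)}\big)=j-\frac{(j-1)^{1-\varphi}}{\varphi^\varphi(1-\varphi)^{1-\varphi}}
\]
has negative derivative in $j$ for $1<j<1/\varphi$. If the minimizer for $R_j$ is at most $1/(j+1)$, this gives $R_{j+1}<R_j$. Otherwise the choice $\varphi=1/(j+1)$ gives the same conclusion. For $j\ge k/2$, the choice $\varphi=1/j$ also gives
\begin{equation}\label{eq:Rprime}
R_j\le D\Big(\frac1k\Big\|\frac{1+p}k\Big)\le D\Big(\frac1k\Big\|\frac{1-p}k\Big)=:R',
\end{equation}
and the first inequality is strict if $j>k/2$.

Below, an event has \emph{rate} $R$ if its probability is $e^{-NR+o(N)}$. A loser loses again with rate $R'$. Now take a group of $i$ resources that has just lost. In the next round a given member holds a share $\varphi$ of the group's agents with rate
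\[
\min_X\big[D(X\|i(1-p)/k)+XD(\varphi\|1/i)\big]=\Gamma_i(\varphi).
\]
If this group is then the winning set, the member's following attendance is binomial with parameter $(1-p)/k+p\varphi$. Optimizing over $\varphi$ gives the rate $R_i$ for a failure of this kind. The event that the group is empty is included as $X=0$.

So each round after the first ends the pair state with probability at most $e^{-NR_j+o(N)}$, and the first does so with probability $o(1)$. Conversely, whenever the group of size $j$ loses, the pair state ends within two rounds with probability at least $e^{-NR_j-o(N)}$. This proves (a).

Let $p<1/2$, so that $L<2$. By Sec.~\ref{sec:upper}, the limit sequence has two groups, and all selected states are pair states. Take $j\ge k/2+1$, with larger group $B$ and smaller group $B'$. Starting when $B$ loses, follow the optimal two-step fluctuation for one $s\in B$. After the first step all of $B$ is below $L$, because $R_j<R'$. The second step puts $s$ at level $L$, where we mark it as a winner, and multiplies all other expected levels by some $\kappa\ge1$. Then $B'$ is at level $\kappa<L$, and $B\setminus\{s\}$ is above $L$.

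A free step takes $B'$ to the level
\[
1+\frac{(L-1)k\kappa}{L+(k-j)\kappa},
\]
which exceeds $L$ because $j\kappa\ge2>L$. The resource $s$ is higher still. One more free step therefore gives a pair state of type $j-1$. The path has rate $R_j$, whereas its endpoint survives for a time $e^{NR_{j-1}+o(N)}$. Since $R_{j-1}>R_j$, Lemma \ref{lem:basic} shows that type $j$ is not selected. This proves (b).

\subsection{Mean-field theory of cyclic states}

A $q$-\emph{cycle}, $q\ge2$, is a partition of the resources into nonempty groups $C_t$, indexed modulo $q$, that lose one at a time in cyclic order. We call $a_t$ the \emph{size} of $C_t$. Put $d=q-1$ and $\varepsilon=\varepsilon_q=(L-1)^{-1/d}$. Through Sec.~\ref{sec:split} we assume
\begin{equation}\label{eq:standing}
b\le b_0,\qquad \varepsilon\le b^{15},\qquad k\ge L^3,
\end{equation}
where $b_0$ is a sufficiently small absolute constant. Constants implied by $O(\cdot)$ are absolute, except in $N^{O(1)}$.

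Inserting Eq.~\eqref{eq:level} into the definition of $\lambda$ turns the noiseless dynamics of a cycle into a linear recurrence,
\begin{equation}\label{eq:rec}
(L-1)Z_{t+d}=\sum_{j=0}^{d-1}A_{t,j}Z_{t+j},\qquad A_{t,j}=a_t+\dots+a_{t+j}.
\end{equation}
Put $u_t=a_{t+1}r_t$. At time $t$ the $d$ lowest groups have total level $k(L-1)r_t$, and the highest of them has size $a_{t+2}$. Hence they all win, and the remaining group loses, provided that
\begin{equation}\label{eq:valid}
u_t\le a_{t+1}a_{t+2}.
\end{equation}

\begin{lemma}\label{lem:cycle}
Suppose that all sizes are at least $b$.

(a) Equation \eqref{eq:rec} has a positive solution $Z^*$ with $q$-periodic ratios, and $b^2\varepsilon/2\le r_t^*\le4\varepsilon/b$. It defines a periodic orbit of $F$ with no level equal to $L$. Every positive solution satisfies $r_t-r_t^*\to0$, uniformly on compact sets of positive initial values.

(b) For any positive solution, $U_t=(L-1)Z_{t+q}/Z_t$ is at least $u_t$, and the maximum of $d$ consecutive values of $U_t$ is nonincreasing.

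(c) Let $T=\lfloor b^{-8}/\varepsilon\rfloor$. Suppose that a positive sequence satisfies Eq.~\eqref{eq:rec} for $T$ consecutive steps, up to factors $1+e_t$ with $\sum|e_t|\le1/10$. Then its last ratio is within a factor $2$ of the corresponding $r^*_t$.
\end{lemma}

\begin{proof}
For two positive solutions, the quotient at $t+d$ is a convex combination of the quotients at $t,\dots,t+d-1$. Apply this to $Z_{t+q}$ and $Z_t$. Since $U_t=\sum_jA_{t+1,j}Z_{t+1+j}/Z_t\ge u_t$, we obtain (b).

The transfer matrix over $q$ steps is positive. The Perron--Frobenius theorem gives $Z^*$, with $Z^*_{t+q}=\rho Z_t^*$, and the convergence. The sequence $(2^{1/d}\varepsilon)^t$ is a supersolution, while $Z_{t+d}\ge b\varepsilon^dZ_t$. Therefore $b^2\varepsilon\le U^*=(L-1)\rho\le4\varepsilon$. This implies $r_t^*\le4\varepsilon/b$, then $U^*\le2r_t^*$, and also Eq.~\eqref{eq:valid}. This proves (a).

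For (c), first omit the errors, and let $d\ge2$, the case $d=1$ being trivial. Store $\zeta_t=Z_t/Z_t^*$ in coordinate $t\bmod d$ of a vector. Step $t$ replaces that coordinate by $\sum_jw_{t,j}\zeta_{t+j}$. The weights have period $q$ in $t$, sum to one, and satisfy
\[
b^2\varepsilon/4\le w_{t,1}\le4\varepsilon/b^2,\qquad \sum_{j\ge2}w_{t,j}=O(\varepsilon^2b^{-3}).
\]
Since $q\le1/b$ and $\gcd(q,d)=1$, the stochastic matrix of $qd$ steps is, in the row-sum norm,
\[
I+\omega(\Sigma-I)+O(\varepsilon^2b^{-8}),\qquad \omega=\sum_{t=1}^qw_{t,1},
\]
where $\Sigma$ is the cyclic shift. The nontrivial eigenvalues of the circulant part have squared modulus $1-4\omega(1-\omega)\sin^2(\pi j/d)\le1-8\omega b^2$. After $\lceil b^{-3}/\omega\rceil\le3b^{-5}/\varepsilon$ such blocks, which take fewer than $T$ steps, every matrix entry is
\[
1/d+O(e^{-4/b}+\varepsilon b^{-13})=[1+O(b)]/d .
\]
From then on all values of $\zeta$ agree within a factor $1+O(b)$. By positivity of the coefficients, the errors change each value by a factor between $\prod(1-|e_t|)$ and $\prod(1+|e_t|)$.
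\end{proof}

\subsection{Stability of cyclic states under noise}

Call a $q$-cycle \emph{balanced} if all its sizes lie in $[0.9/q,1.1/q]$. Single resources change group on a time scale shorter than $e^\mu$. The next result shows that these changes equalize the sizes, so that the cycle itself lasts far longer.

\begin{proposition}\label{prop:persist}
Assume Eq.~\eqref{eq:standing}, and put $\beta=\varepsilon b^{15}$. Let the initial states converge to a point on the periodic orbit of a $q$-cycle with all sizes at least $2b$.

(a) With probability tending to one, at every time $t\le e^{\beta k\mu}$ some $q$ levels differ pairwise by at least $1$.

(b) At time $\lceil e^{2\mu}\rceil$, the distance to the union of the periodic orbits of balanced $q$-cycles tends to zero in probability.
\end{proposition}

\begin{proof}
Note that $q\le1/(2b)$ and $\beta k\ge\varepsilon^2k\ge L\ge b^{-15}$. Extend the trajectory to negative times by the periodic orbit. Write $\xi_s(t)=x_s(t)-\bar x_s(t)$, $H_s(t)=H(x_s(t)|\bar x_s(t))$ and $J_t=\sum_sH_s(t)$. Since $H(x|y)\ge(\sqrt x-\sqrt y)^2$ and $\bar x_s\ge1$,
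\begin{equation}\label{eq:xi}
|\xi_s|\le3\sqrt{\bar x_sH_s}\qquad\text{whenever }H_s\le1.
\end{equation}

\emph{Step 1: the noise.} Put $\eta=b^3$ and $\theta_i=1/q+i\eta$ for $1\le i\le5$. Then $h(\theta_i)-h(\theta_{i+1})\ge\eta/2$. A \emph{fault} is a pair $(s,t)$ with $H_s(t)\ge h(\theta_1)$. A \emph{push} occurs at time $t$ if the first resource of $C_t$ has $x_s(t)\le\theta_4$. By convention a push also occurs if $C_t$ is empty or no agent won at time $t-1$. Put
\[
W=\lceil e^{\mu h(\theta_2)}\rceil,\qquad M=\lceil3\beta k/\eta\rceil,
\]
and let $T$ be as in Lemma \ref{lem:cycle}. With probability tending to one, the following hold up to time $e^{\beta k\mu}$:
\begin{enumerate}
\item[(N1)] Any $2T$ consecutive steps cost at most $2\beta k$.
\item[(N2)] Any $W$ consecutive steps contain fewer than $M$ faults.
\item[(N3)] Any $\lceil W/N\rceil$ consecutive positive times in one residue class modulo $q$ contain a push.
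\end{enumerate}
Indeed, in a given interval (N1) fails with probability at most $N^{O(1)}e^{-2\beta k\mu}$, apart from the initial cost $J_0=o(1)$. For (N2) the bound is
\[
(kW)^MN^{O(1)}e^{-M\mu h(\theta_1)}\le N^{O(1)}e^{-3\beta k\mu/2}.
\]
A push can be realized at cost at most $h(\theta_4)+1/(kL-1)<h(\theta_3)$, so its conditional probability is at least $e^{-\mu h(\theta_3)}$. Thus (N3) fails in a given interval with probability at most $\exp(-e^{\mu\eta/2}/N)$. A union bound proves the claim. We now argue deterministically on this event.

\emph{Step 2: the induction hypothesis.} The \emph{class} of $s$ at time $v$ is the residue modulo $q$ of the last $u\le v$ with $s\in C_u$. Let $k_i(v)$ count the resources of class $i$. We show by induction that
\begin{gather}
b^3\varepsilon\le r_{v-1}\le\varepsilon/b^2,\qquad \Big|\frac{LZ_v}{a_{v-d}Z_{v-d}}-1\Big|\le b^5,\label{eq:I1}\\
b\le a_v\le1-b,\qquad \min_ik_i(v)\ge\tfrac32bk.\label{eq:I2}
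\end{gather}
These hold for $v\le0$ by Lemma \ref{lem:cycle}. Assume them for $v\le t$.

\emph{Step 3: single resources.} Let $u\le v\le t$. Suppose that $s$ wins at times $u,\dots,v-1$ and has no fault in $[u,v]$. Then $z=x_s(u)>\theta_1>2b$. Its later expected levels are at least $b^{-12}$ and grow geometrically. By Eqs.~\eqref{eq:xi} and \eqref{eq:I1},
\begin{equation}\label{eq:growth}
Z_vx_s(v)=zZ_u[1+O(b^6)],\qquad \frac{x_s(v)}L=\frac{zZ_u}{a_{v-d}Z_{v-d}}[1+O(b^5)].
\end{equation}
We draw two conclusions, valid up to time $t$.
\begin{enumerate}
\item[(i)] Let $s\in C_u$ have no fault from time $u$ on. Then $z<e$, and $s$ wins at times $u,\dots,u+d-1$. At time $u+d$ it loses if $z>a_u+\eta/2$ and wins if $z<a_u-\eta/2$. If it wins then, it loses at time $u+d+1$. Each of these assertions needs the absence of faults only up to the time concerned.
\item[(ii)] No resource wins throughout $[u,u+d+1]$ without a fault in that interval. No resource wins throughout $[u,u+d]$ with $H_s<b^3$ on that interval, because then $z\ge1-2b^{3/2}>a_u+\eta/2$.
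\end{enumerate}
By (N1), all but $2\beta k/b^3$ resources have $H_s<b^3$ throughout $(t-2T,t]$. By (i) and (ii), these lose exactly once in any $q$ consecutive rounds of that interval. Hence
\begin{equation}\label{eq:freeze}
|a_v-k_v(w)/k|\le2\beta/b^3\qquad\text{for }v,w\in[t-T-q,t+1].
\end{equation}

\emph{Step 4: the ratios.} Fix $v\le t$, and put $v'=v-d+1$ and $\hat J_v=J_{v-d}+\dots+J_v$. We evaluate
\[
k(L-1)Z_{v+1}=Z_v\sum_{s\in S_v}x_s(v).
\]
At most $\hat J_v/b^3$ resources have $H_s\ge b^3$ somewhere in $[v-d,v]$. Each contributes at most $LZ_v\le2Z_{v'}/(b^3\varepsilon)$ to this sum, and at most $4Z_{v'}$ to its noiseless counterpart $k\sum_jA_{v',j}Z_{v'+j}$.

By (i) and (ii), any other resource wins at time $v$ exactly when it belongs to some $C_u$ with $v'\le u\le v$. This $u$ is unique, and the resource contributes $\sum_{w=u}^vZ_w[1+\xi_s(w)]$. Here $Z_w|\xi_s(w)|\le6Z_{v'}\sqrt{H_s(w)}$, by Eq.~\eqref{eq:xi} and $Z_w\bar x_s(w)\le2Z_u$.

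The noiseless sum is at least $kbZ_{v'}$. By the Cauchy--Schwarz inequality, Eq.~\eqref{eq:rec} therefore holds at $v'$, with the actual sizes and with relative error
\begin{equation}\label{eq:error}
O\Big(b^{-3/2}\sqrt{\hat J_v/k}+b^{-7}\hat J_v/(\varepsilon k)\Big).
\end{equation}
By (N1) this is $O(b^8)$. The terms $j\ge1$ of Eq.~\eqref{eq:rec} have relative size $O(b^{12})$, so the second bound of Eq.~\eqref{eq:I1} holds at $t+1$.

Over the last $T$ steps we have $\sum\hat J_v\le\beta k/b$, so the errors \eqref{eq:error} sum to $O(b^{3/2})$. Replacing the actual sizes by the periodic sizes $k_i(t)/k$ adds a total error $O(T\beta b^{-4})=O(b^3)$, by Eq.~\eqref{eq:freeze}. Lemma \ref{lem:cycle}(a) and (c) now give the first bound of Eq.~\eqref{eq:I1} at $t+1$.

\emph{Step 5: the sizes.} Call a change of class \emph{good} if it comes from a member of $C_u$ that first loses at time $u+d+1$ and has no fault in $[u,u+d+1]$. Such a change goes from class $u$ to class $u+1$. By (i) it requires $a_u>1/q+\eta/2$. By the count behind Eq.~\eqref{eq:freeze}, the class being left has at least $k/q+1$ members, even if simultaneous changes are made one at a time.

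Call all other changes \emph{bad}. By (i) and (ii), each bad change has a fault of its own in the preceding $q+2$ rounds. By (N2), any $W$ rounds contain at most $2M$ bad changes.

Define heights $Y_i$, $i\in\mathbb Z_q$, up to a common constant by $Y_{i-1}-Y_i=k_i-k/q$. Let
\[
\Phi=\max_iY_i-\frac1q\sum_iY_i\in[0,k].
\]
A good change out of class $i$ raises $Y_i$ by one, to a value at most $Y_{i-1}$. It therefore lowers $\Phi$ by $1/q$. Any change raises $\Phi$ by at most one. So $W$ rounds contain at most $q(k+2M)$ good changes, a number independent of $N$.

For large $N$, every interval of $W$ rounds in $[0,t+1]$ thus contains $3qW/N$ consecutive rounds without a fault or a change of class. During these rounds every $k_i$ is at most $\theta_5k$. Otherwise (N3), Eq.~\eqref{eq:freeze} and (i) would force a change out of the largest class.

At such a time the deficit $\sum_i(k/q-k_i)_+$ is at most $5q\eta k$. Good changes do not increase the deficit. It follows that
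\begin{equation}\label{eq:bal}
|k_i(v)/k-1/q|\le5q\eta+2M/k\le3b^2\qquad(W\le v\le t+1).
\end{equation}
Before time $W$ we have $k_i\ge2bk-2M$, because a good change leaves at least $k/q\ge2bk$ members behind. With Eq.~\eqref{eq:freeze}, this proves Eq.~\eqref{eq:I2} at $t+1$ and closes the induction.

\emph{Step 6: conclusion.} At any time $t$, each of $C_t,\dots,C_{t-d}$ has a member with $H_s<b^3$ throughout $(t-2T,t]$. By Eq.~\eqref{eq:growth}, their levels are $[1+O(b)]Z_{t-j}/Z_t$ for $0\le j\le d$. This proves (a).

The time $\lceil e^{2\mu}\rceil$ lies between $2W$ and $e^{\beta k\mu}$. For each fixed $n$, the cost of the last $n$ steps before that time tends to zero in probability. So the classes are then constant, they are balanced by Eq.~\eqref{eq:bal}, and the errors \eqref{eq:error} and $\xi_s$ tend to zero. The ratios stay in a compact set by Eq.~\eqref{eq:I1}. Since $n$ is arbitrary, Lemma \ref{lem:cycle}(a) gives (b).
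\end{proof}

\subsection{Splitting of groups}\label{sec:split}

Besides free steps, our paths use \emph{lowering steps}. Such a step takes $i$ resources with expected level $1$, puts them at a level $z\in[0,1]$, and shares the removed amount proportionally among the resources above $L$. Those resources have total level $X\ge i(L-1)$, because the mean is $L$. The cost is therefore at most
\begin{equation}\label{eq:lower}
ih(z)+i^2/X\le2i .
\end{equation}

The next construction lowers a small set of resources so that it wins one round longer than its group. In that round the set attracts just enough imitators to leave the following group exactly at capacity. That group can then be divided at no cost.

\begin{proposition}\label{prop:double}
Assume Eq.~\eqref{eq:standing} with $\varepsilon=\varepsilon_{q_0}$, and let $q_0\le1/(10b)$. From any point on the periodic orbit of a balanced $q_0$-cycle, there is a path of cost at most $\varepsilon b^{-4}k$ to the periodic orbit of a $(2q_0-1)$-cycle with all sizes at least $2b$.
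\end{proposition}

\begin{proof}
We halve a largest group $q_0-1$ times. Let $q=d+1$ denote the current number of groups. We write $\simeq$ for equality up to a factor $1+O(\varepsilon b^{-7})$. Each split also moves $\gamma k=\lceil\varepsilon b^{-3}k\rceil$ resources from one group to the next. Thus the halves are never split again, and all sizes stay in $[2b,0.6]$. The two newest halves have size $\simeq a_{\min}$, the current smallest size.

\emph{Free motion.} Call a residue of $t$ modulo $d$ a \emph{gap}, and $d$ consecutive steps a \emph{sweep}. We maintain two kinds of gap. A \emph{wide} gap has $r_t\le\varepsilon b^{-6}$. A \emph{narrow} gap is created with $u_t\simeq a_{\min}^2$ and has wide gaps on both sides. Initially all gaps are wide, with $u_t\le4\varepsilon$.

Put $f_t=(L-1)Z_{t+d}/(a_tZ_t)$. The definitions and Eq.~\eqref{eq:rec} give
\[
u_{t+d}=u_t\frac{f_{t+1}}{f_t},\qquad
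f_t\simeq\begin{cases}1,&t\text{ wide},\\ 1+u_t(a_t^{-1}+a_{t+1}^{-1}),&t\text{ narrow}.\end{cases}
\]
Hence one sweep has the following effect:
\begin{equation}\label{eq:sweep}
\begin{aligned}
u_{t+d}&\simeq u_t&&\text{if $t$ and $t+1$ are wide},\\
u_{t+d}u_{t+d+1}&\simeq u_tu_{t+1}&&\text{if $t+1$ is narrow},\\
u_{t+d}^{-1}&\simeq u_t^{-1}+a_t^{-1}+a_{t+1}^{-1}&&\text{if $t$ is narrow}.
\end{aligned}
\end{equation}
The splits and waits below use at most $2q_0b^{-2}\le b^{-3}/5$ sweeps. The accumulated relative error is thus $O(\varepsilon b^{-10})=O(b^5)$.

For a narrow gap, $1/u$ grows by between $3$ and $2/b$ per sweep and stays below $b^{-4}$. The quantities conserved in the first two lines of Eq.~\eqref{eq:sweep} stay below $5\varepsilon$; we check below that splits respect this. So wide gaps keep $u\le5\varepsilon b^{-4}$ and remain wide. A new narrow gap has $u<a_{\min}^2$ from its next occurrence on. Before each split we wait $\lceil b^{-2}\rceil$ sweeps, after which all existing gaps have $u\le b^2$. Thus Eq.~\eqref{eq:valid} holds throughout the free motion.

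\emph{One split.} Choose a time $t$ such that $C_{t+1}$ is a largest group and the gaps $t$ and $t+1$ are wide. Two such gaps exist until $q_0-1$ splits have been made. Since $\gcd(q,d)=1$, a suitable time occurs within $q$ sweeps. At time $t$, lower a set $E\subset C_t$ of $\gamma k$ resources to a level $z\in[0,b]$. Then continue at no cost.

The lowering reduces the coefficient of $Z_t$ by at most $\gamma$ in the equations for $Z_{t+1},\dots,Z_{t+d}$. These values are therefore unchanged up to $\simeq$. The winning sets before time $t+d$ are unchanged too, since Eq.~\eqref{eq:valid} holds with a factor $4$ to spare.

At time $t+d$ the level of $E$ is at most $(bZ_t+2Z_{t+1})/Z_{t+d}$. This is less than $L$, because $(L-1)Z_{t+d}\simeq a_tZ_t$ and $a_t\ge2b$. So $E$ wins and only $C_t\setminus E$ loses. Consequently
\begin{equation}\label{eq:control}
(L-1)Z_{t+d+1}\simeq\gamma zZ_t+a_{t+1}Z_{t+1}.
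\end{equation}
By Eq.~\eqref{eq:level}, the level of $C_{t+1}$ at time $t+d+1$ is exactly $L$ if
\begin{equation}\label{eq:tie}
(L-1)Z_{t+d+1}=Z_{t+1}+\dots+Z_{t+d}.
\end{equation}
The right side of Eq.~\eqref{eq:tie} is $\simeq Z_{t+1}$. By Eq.~\eqref{eq:control}, the left side is smaller for $z=0$. It is larger for $z=b$, since $r_t\le3\varepsilon/b$. By continuity we can choose $z$ so that Eq.~\eqref{eq:tie} holds.

Divide $C_{t+1}$ as equally as possible into $B'$ and $B''$. At time $t+d+1$, mark $E\cup B'$ as losing and all other resources as winning. From now on Eq.~\eqref{eq:rec} holds for the $(q+1)$-cycle
\[
B'',\ C_{t+2},\ \dots,\ C_{t+d},\ C_t\setminus E,\ E\cup B',
\]
indexed from $t+1$, with initial values $Z_{t+1},\dots,Z_{t+d+1}$.

The values $u_{t+1},\dots,u_{t+d-1}$ are unchanged up to $\simeq$. Equation \eqref{eq:tie} and $(L-1)Z_{t+d+2}\simeq\frac12a_{t+1}Z_{t+1}$ give the two remaining values, in terms of the old size $a_{t+1}$:
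\[
u_{t+d}\simeq r_t,\qquad u_{t+d+1}\simeq(a_{t+1}/2)^2 .
\]
So the gap $t$ has been replaced by a wide gap followed by a narrow one, and the product of their values is less than $u_t$. All the properties used for the free motion are preserved.

\emph{Relaxation.} After the last split, wait until all $u_t\le b^2$. Then $U_t=u_tf_{t+1}\le2b^2$. By Lemma \ref{lem:cycle}(b), Eq.~\eqref{eq:valid} holds for all later free steps. By the Perron--Frobenius theorem they converge to the periodic orbit, which we join by a last step of arbitrarily small cost. By Eq.~\eqref{eq:lower}, the splits cost at most $2q_0\gamma k\le\frac12\varepsilon b^{-4}k$.
\end{proof}

\subsection{Lower bound on the number of groups}

We prove Theorem \ref{th:main}(b). The key relation is $\varepsilon_q=\varepsilon_{2q-1}^2$, which makes the cost of a doubling much smaller than the barrier protecting its result. For $p$ close to $1$, put
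\[
Q=\Big\lfloor\frac{\ell}{1200\ln\ell}\Big\rfloor,\qquad b=\frac1{600Q},\qquad b_1=e^{-\ell/(15Q)}.
\]
Then $\varepsilon_q\le b_1^{15}$ for $q\le Q$, and $\varepsilon_q\le\ell^{-20}\le b^{20}$ for $q\le60Q$. Suppose that a selected state $x$ has at most $Q$ groups. Its lowest level is $1$, so every nearby state has a winning set $S$ for which $(x,S)$ is a marked state. Fix one such $S$.

\emph{Removing small groups.} Take a free step from $(x,S)$. In each further free step, either only the highest group loses, or several groups merge. At least two groups always remain. If part of the lowest group is lowered to $0$, its next expected level is $1$, so it joins the group that is currently losing. Thus $i$ resources can be transferred to the next group of the cycle at cost at most $2i$.

Let $B=\lceil2b_1k\rceil$, and let $q$ be the current number of groups. Starting from a largest group, transfer $(q-1)B,(q-2)B,\dots,B$ resources in successive rounds. Since $q^2B\le k$, every group then has at least $B$ members. Continue with free steps, and restart the procedure whenever a merger occurs.

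There are fewer than $Q$ attempts, each of cost at most $Q^2B$. After the last one the motion obeys Eq.~\eqref{eq:rec}, and it converges by Lemma \ref{lem:cycle}. We obtain a path of cost at most $3Q^3b_1k$ to the periodic orbit of a $q$-cycle with $2\le q\le Q$ and all sizes at least $2b_1$.

\emph{Balancing and doubling.} Apply Proposition \ref{prop:persist}(b) with $b_1$ in place of $b$. With probability tending to one, the game comes close to the periodic orbit of a balanced $q$-cycle. Now alternate Proposition \ref{prop:double} and Proposition \ref{prop:persist}(b), both with the parameter $b$. Each repetition doubles $q-1$. Stop on reaching a value $q_*$ with
\[
30Q\le q_*-1<60Q,
\]
and write $\varepsilon_*=\varepsilon_{q_*}$. The doublings cost at most $b^{-4}k(\varepsilon_*^2+\varepsilon_*^4+\cdots)$. Also $b_1\le\varepsilon_*^2$ and $3Q^3\le b^{-4}$. The total cost is therefore at most $3\varepsilon_*^2b^{-4}k$.

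\emph{Comparison.} Let $A$ consist of the states with winning set $S$ in a small neighborhood of $x$. There are only finitely many cycles. So Lemma \ref{lem:basic}(a) shows that from every state of $A$, with probability at least
\[
\tfrac12\exp[-\mu(3\varepsilon_*^2b^{-4}k+1)],
\]
the game comes within $o(1)$ of the periodic orbit of a $q_*$-cycle with sizes at least $2b$. It does so by time $Ce^{2\mu}$, where $C$ does not depend on $N$.

By Proposition \ref{prop:persist}(a), with probability tending to one it then keeps $q_*>Q$ separated levels for a time $\exp(\varepsilon_*b^{15}k\mu)$. During that time it avoids $A$. Lemma \ref{lem:basic}(b) gives, with $C'$ independent of $N$,
\[
\pi_N(A)\le C'\exp\big[\mu\big(3+3\varepsilon_*^2b^{-4}k-\varepsilon_*b^{15}k\big)\big].
\]
The exponent is negative, because $\varepsilon_*\le b^{20}$ and $\varepsilon_*b^{15}k\ge L$. Summing over the finitely many $S$, we find a neighborhood of $x$ whose stationary probability tends to zero. This contradicts the selection of $x$ and completes the proof of Theorem \ref{th:main}.

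\section{An example: the square lattice and other regular networks}\label{sec:lattice}

We prove Theorem \ref{th:lattice}. Implied constants may now depend on $k$ and $\Delta$. For a configuration $\omega$ and a nonempty set $S$, let $\phi_s(\omega,S)$ be the probability that a uniformly chosen agent picks $s$ when it imitates with winning set $S$. Let $\phi_s(S)$ be its mean for uniformly random $\omega$. With $a=|S|/k$ and the nonincreasing function $\psi(a)=[1-(1-a)^\Delta]/a$,
\[
k\phi_s(S)-1=\begin{cases}(1-a)\psi(a),&s\in S,\\ -a\psi(a),&s\notin S.\end{cases}
\]
For $|S|\in\{j,k-j\}$, the smallest absolute value of these numbers is $M_j$. It is attained on $S$ when $|S|=j$, and it is strictly decreasing in $j$.

Fix a small $\eta>0$. Call $\omega$ \emph{typical} if $|\phi_s(\omega,S)-\phi_s(S)|\le\eta$ for all $s$ and $S$. Given the past, the agents choose independently, each from a law within total variation distance $p$ of uniform. One agent affects $\phi_s$ by at most $\Delta/N$. For $p\le\eta/(2\Delta)$, the bounded differences inequality \cite{McD} shows that the next configuration is atypical with probability at most $k2^{k+1}e^{-\eta^2N/(2\Delta^2)}$. For $p$ small in terms of $\eta$, this is negligible against every probability below.

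From a typical configuration, the next $n_s$ is a sum of independent Bernoulli variables with parameters $1/k+O(p)$. Its mean is $N/k+Np[\phi_s(S)-1/k+O(\eta)]$. By Bernstein's inequality, a pair of type $j$ fails to alternate with probability at most $k\exp\{-NK_j[1-O(\eta)]\}$.

Conversely, let $|S|=j$ and fix $s\in S$. Subtract $p(M_j/k+2\eta)$ from each agent's probability of choosing $s$, and share it equally among the other resources. The relative entropy per agent is $K_j[1+O(\eta)]$. Under the modified law, $s$ wins again with probability tending to one. If $j>k/2$, all other resources still alternate. By change of measure, this outcome has probability at least $\exp\{-NK_j[1+O(\eta)]\}$ in the game. The two bounds prove (a).

If $j\ge k/2+1$, the outcome just constructed has type $j-1$, and $K_{j-1}>K_j$. Lemma \ref{lem:basic}(b) shows that the typical configurations of type $j$ have vanishing stationary probability. So do the atypical configurations and those in which all resources win. This proves (b).

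The periodic square lattice has $\Delta=4$. Setting $NK_j=\ln T$ shows that, to leading order, type $j$ survives an observation time $T$ once
\[
p>\frac{j}{(k-j)[1-(1-j/k)^4]}\sqrt{\frac{2(k-1)\ln T}{N}} .
\]
The onset of each branch at small $p$ thus depends on the population size and on the length of the run.

\section{Conclusions and discussions}\label{sec:end}

On the fully connected network with $m=1$, the pairing of resources found in Ref.~\cite{Huang} is the true long-run state for $p<1/2$. With strong imitation and many resources it is only metastable, and the selected number of groups diverges at the rate $\ell/\ln\ell$. Noise acts in two ways. Frequent fluctuations move single resources out of large groups and so keep the groups from merging. Rarer ones bring a whole group to capacity and split it.

The results are asymptotic. We have not optimized the constant $1/1200$, the value of $p_0$ given by the proof is extremely close to $1$, and the transitions take times exponential in $N$. We have not located the value of $p$ at which pairs cease to be selected. It also remains open whether the upper bound in Theorem \ref{th:main} is asymptotically attained, and whether the divergence persists for $m<1$ or on sparse networks of growing degree.

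\end{document}
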